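# Collusion-Proof Network Sharing with Few Meters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DeNUM mechanism of Zhang and Huang shares $N$ constrained resources efficiently among $I$ strategic agents, provided that each agent's influence on each constraint is monitored. This can take $NI$ measurements. We ask how many are needed. In our model the designer reads fixed, public, noiseless linear meters, levies taxes, and can keep the whole network closed. Agents have quasi-linear payoffs and unlimited liability, and they play pure strategies. Any $k<I/2$ of them may collude with side payments. We characterize the meter systems under which the network utility maximum can be fully implemented with individual rationality and a balanced budget. If the budget need balance only at equilibrium, $N$ meters are necessary and sufficient. If it must balance after every play, and every agent can influence every constraint, then for each fixed $k$ the least number of meters is
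$$N+\Theta\!\left(\frac{N}{\min\{N,I\}^{1/k}}\right).$$
The constants are absolute when $\min\{N,I\}\ge 12^k$. For instance, when $I\ge N$, deterring pairs costs $\Theta(\sqrt N)$ extra meters, whereas metering each constraint separately costs $2N$. The upper bound comes from multivariate polynomials, and the lower bound from an inequality for arrangements of subspaces.

## I. Introduction

### A. Motivations

In a shared network, agents privately know their utilities, their local constraints, and the way their actions load the common resources. Zhang and Huang [1] showed that the network utility maximization (NUM) problem can still be solved in equilibrium. Their DeNUM mechanism sells each agent a budget on each constraint and leaves the choice of action to her.

To enforce these budgets, someone must observe each agent's influence on each constraint. The second mechanism of [1], DyDeNUM, gives up both this assumption and budget balance, which suggests a tradeoff between monitoring and money. However, DyDeNUM evaluates an agent's utility at her reported demand. It does not address an agent who reports one demand and consumes another.

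With few meters, the designer may see an overload without knowing who caused it. She could fine everyone, but whoever keeps the fines then profits from an overload [7], [8]. If she returns the fines to the agents, a culprit may arrange for an accomplice to collect them. This leads to the following question.

**Question.** *How many measurements does efficient, budget-balanced network sharing need when up to $k$ agents can collude?*

### B. Solution Approach and Contributions

A dimension count suggests an answer of about $kN$. A coalition of $k$ agents controls $kN$ variables, so it can forge any reading of $kN$ generic meters. We show that suitably structured meters do much better. They do not identify the culprits. They identify a small set of agents that is sure to contain one culprit, and that is enough to set the fines.

**Table I.** Meters for a network in which all agents influence all constraints, with $k$ fixed and $I>2k$.

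| Result | Coalition size | Budget balanced | Meters |
|---|---|---|---|
| DeNUM [1] | $1$ | at equilibrium | $NI$ used |
| Theorem 1 | $k$ | at equilibrium | $N$, optimal |
| Proposition 2, cf. [11] | $1$ | always | $N+\lceil N/(I-1)\rceil$, optimal |
| **Theorem 4** | $k$ | always | $N+\Theta(N/\min\{N,I\}^{1/k})$, optimal |

In the model of Section IV, we obtain the following.

- *Characterization.* Two conditions on the meters are necessary and sufficient for full implementation with individual rationality and an always balanced budget.
- *Lower bound.* We bound the size of every such meter system. For $k\ge2$ the bound applies even if only one equilibrium has to be efficient.
- *Polynomial meters.* We construct meters that match the bound up to a constant factor in the number of extra meters, for each fixed $k$.
- *A threshold for collusion.* When all agents influence all constraints, $(1+o(1))N$ meters suffice exactly when $k=o(\log\min\{N,I\})$.

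Section II discusses earlier work, and Section III gives an example. Sections IV and V present the model and the characterization. Section VI counts meters, Section VII evaluates the bounds on an instance, and Section VIII lists open problems. The Appendix contains the full proofs.

## II. Literature Review

### A. Mechanisms for NUM Problems

The Nash mechanisms of [2], [3] choose the allocation themselves, so no action is hidden. The large-scale mechanisms of [4] allow private constraints but, like [1], rely on observing individual influences. Recent work on the least information needed for efficient trade [5], [6] concerns public information about types rather than actions.

### B. Moral Hazard in Teams

Holmström [7] showed that a budget-balanced team with one smooth output cannot sustain efficiency, and that group penalties restore it. Legros and Matthews [9] characterized efficient partnerships through the outputs that every partner could have caused alone. Nandeibam [10] treated several observable variables.

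The closest result is due to Battaglini [11]. For $I$ agents with action dimensions $a_i$ and an $m$-dimensional output, he showed that an efficient budget-balanced mechanism with limited liability generically exists if and only if $\sum_i a_i/(I-1)<m$. Our count for $k=1$ is the linear counterpart of his, and we include it for comparison. He treats collusion through coalition-proof equilibrium, in which only self-enforcing deviations count. Our coalitions have binding side payments, and our main contribution is the case $k\ge2$. We know of no earlier determination of the required signal dimension in that case.

### C. Sources of the Techniques

Our mechanism uses the agreement rule and number game familiar from Maskin's theorem [12]. Giving each party the restriction of a polynomial is a standard idea in key distribution [13], and related multilinear constructions appear in storage codes [14]. The densest subspace in our lower bound is analogous to a critical subspace in Brascamp–Lieb theory [15]. Bounding fractional matchings through sums of nonnegative random variables follows [16].

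## III. An Example of Inefficiency due to Collusion

**Example 1.** Six agents share one saturated link, and each would like slightly more bandwidth. Fines must sum to zero.

Suppose that one meter reads the traffic of $\{1,2,3\}$ and another reads that of $\{4,5,6\}$. Single agents are deterred by making the overloaded group pay the other group. Pairs are not. An overload on the first meter could come from any of the pairs $\{1,4\}$, $\{2,5\}$ and $\{3,6\}$. Their three net fines sum to zero, so one pair can take the extra bandwidth at no net cost.

Now use three meters, for $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$. Fine both members of one overloaded group $2F$, and pay $F$ to each of the other four agents. Every pair containing a member of that group loses at least $F$, so a large $F$ deters pairs.

Repeating this scheme on $N$ links takes $3N$ meters. We will see that $N+O(\sqrt N)$ suffice when $I\ge N$.

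## IV. The NUM Problem with Meters

### A. System Model

*1) Network.* The public data are the agents $\mathcal I=\{1,\dots,I\}$ and $N$ constraints. Constraint $n$ involves a nonempty set $\mathcal I_n$ of agents, a relation $\trianglelefteq_n\in\{\le,=\}$ and a number $c_n$. As in [1], $c_n\ge0$ for inequalities and $c_n=0$ for equalities. Each set $\mathcal N_i=\{n:i\in\mathcal I_n\}$ is nonempty, and we view $\mathbb R^{\mathcal N_i}$ as a coordinate subspace of $\mathbb R^N$. The network is *fully coupled* if $\mathcal I_n=\mathcal I$ for every $n$.

*2) Environment.* Agent $i$ has an action set $\mathcal X_i$, a utility $U_i$ and an influence function $h_i:\mathcal X_i\to\mathbb R^{\mathcal N_i}$. The designer knows none of these. She wants to solve
$$\max_{x_i\in\mathcal X_i}\ \sum_iU_i(x_i)\quad\text{s.t.}\quad\sum_ih_{i,n}(x_i)\trianglelefteq_nc_n\ \text{ for all }n.\tag{1}$$
An *environment* is any choice of these data that meets the assumptions of [1]:

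- $\mathcal X_i$ is compact, convex and contains $0$.
- $U_i$ is differentiable and strictly concave.
- $h_{i,n}$ is differentiable, vanishes at $0$, and is affine for equalities and convex for inequalities.
- Slater's condition holds.

The outside utility $U_i^{\rm out}$ is the maximum of $U_i$ over the actions with $h_{i,n}(x_i)\trianglelefteq_n0$ for all $n$.

*3) Meters.* A system of $m$ meters consists of linear maps $M_i:\mathbb R^{\mathcal N_i}\to\mathbb R^m$, fixed in advance and publicly known. All that the designer sees of the actions is the *reading*
$$y=\sum_iM_ih_i(x_i).$$

*4) Mechanisms.* The agents simultaneously choose messages $\mu_i$, from arbitrary message sets, and actions $x_i$. The messages determine whether the network opens. If it opens, agent $i$ receives $U_i(x_i)-\Pi_i(\mu,y)$. If it stays closed, the actions are void and she receives $U_i^{\rm out}-\Pi_i(\mu)$. The taxes $\Pi_i$ are arbitrary real functions.

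### B. Desirable Mechanism Properties

Throughout, $k$ is an integer with $1\le k<I/2$.

**Definition 1.** A pure strategy profile is a *$k$-equilibrium* if no set of at most $k$ agents can increase the sum of its payoffs by changing its messages and actions. It is *efficient* if the network opens and the actions solve (1).

A $1$-equilibrium is a Nash equilibrium. We require the following in every environment.

- (E1) *Full implementation.* A $k$-equilibrium exists, and every $k$-equilibrium is efficient.
- (E2) *Individual rationality.* In every $k$-equilibrium, each agent $i$ receives at least $U_i^{\rm out}$.
- (E3) *Exact budget balance.* The taxes sum to zero for all messages and readings.

In [1], balance is required only at equilibrium. We therefore also consider a weaker property.

- (E3′) The taxes always have a nonnegative sum, and the sum is zero in every $k$-equilibrium.

### C. Conditions and Impossibility Results

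Let $V_i$ be the image of $M_i$ and let $V_S=\sum_{i\in S}V_i$. For $w\in\mathbb R^I$, write $w(S)=\sum_{i\in S}w_i$.

**Definition 2.** A *suspect* for $v\in\mathbb R^m$ is a nonempty set $S$ with $|S|\le k$ and $v\in V_S$. A *fine vector* for $v$ is a vector $w\in\mathbb R^I$ with $w(\mathcal I)=0$ and $w(S)>0$ for every suspect $S$.

Thus the suspects are the coalitions that could shift the reading by $v$. Any superset of a suspect with at most $k$ members is again a suspect. Our two conditions are as follows.

- **(A)** There is a linear map $a:\mathbb R^m\to\mathbb R^N$ with $a(M_iz)=z$ for all $i$ and $z\in\mathbb R^{\mathcal N_i}$.
- **(B)** Every $v$ with $a(v)\ne0$ has a fine vector.

Condition (A) says that the reading determines the total load on each constraint. Condition (B) does not depend on the choice of $a$, since $a$ is unique on $V_{\mathcal I}$ and other vectors have no suspects. We call a meter system *adequate* if it satisfies both.

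**Proposition 1.** *If some mechanism satisfies (E1), then (A) holds. If it also satisfies (E3), then (B) holds.*

The proof is in Appendix A.

Condition (B) has a simple sufficient test.

**Lemma 1.** *If a set $C$ with $|C|<I/k$ meets every suspect for $v$, then $v$ has a fine vector.*

*Proof.* Let $w_i=\mathbf 1_{\{i\in C\}}-|C|/I$. Then $w(\mathcal I)=0$, and every suspect has $w(S)\ge1-k|C|/I>0$. ∎

In particular, the $N$ total loads alone are adequate if every $|\mathcal I_n|<I/k$: take $C=\mathcal I_n$ for any $n$ with $a(v)_n\neq0$. The difficulty comes from widely shared resources.

## V. The Metered Mechanism

### A. Key Ideas

The agents agree on prices and a predicted reading, and unexplained changes in the total load are fined. Fines alone would also sustain inefficient agreements. We therefore let a coalition object and buy any change in load at the agreed prices. We require exactly $k$ objectors, so that no member of the coalition is left to share in the proceeds.

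### B. Formal Mechanism Design

Suppose that the meters are adequate. For each $v$ with $a(v)\ne0$, fix a vector $w^v$ with $w^v(\mathcal I)=0$ such that $w^v(S)\ge1$ for every suspect $S$ and for at least one set $S$ of size $k$. If $v$ has a suspect, a multiple of a fine vector will do. Otherwise the choice is trivial.

A *contract* is a triple $(\lambda,\hat y,t)\in\mathbb R^N\times\mathbb R^m\times\mathbb R^I$ in which $\lambda_n\ge0$ for every inequality constraint and
$$a(\hat y)_n\trianglelefteq_nc_n\ \text{ for all }n,\qquad\lambda\cdot(a(\hat y)-c)=0,\qquad t(\mathcal I)=0.\tag{2}$$

**Mechanism 1.** Each agent sends a contract, the word "object", or a number $s_i\ge0$. The first applicable rule below is used, with $v=y-\hat y$.

1. *All agents send the same contract.* The network opens. The tax vector is $t$ if $a(v)=0$, and $t+(1+|\lambda\cdot a(v)|)\,w^v$ otherwise.
2. *Exactly $k$ agents object and the rest send the same contract.* The network opens. Each objector pays $t_i+\lambda\cdot a(v)/k$. Every other agent pays $t_i-\lambda\cdot a(v)/(I-k)$.
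3. *At least $I-k$ agents send the same contract.* The network stays closed and all taxes are zero.
4. *Otherwise* the network stays closed and agent $i$ pays $\frac1I\sum_js_j-s_i$. Here $s_j=0$ for agents who sent no number.

### C. Equilibrium Analysis

**Theorem 1 (Characterization).** *Fix a network, a meter system and $k<I/2$.*

1. *A mechanism satisfying (E1), (E2) and (E3) exists if and only if (A) and (B) hold.*
2. *A mechanism satisfying (E1), (E2) and (E3′) exists if and only if (A) holds. The least number of meters for this is $N$.*

*Proof sketch.* Rule 4 destabilizes every disagreement. Under agreement, Rule 2 forces the predicted total load to be correct and every agent to optimize at the prices $\lambda$. These are the optimality conditions of (1). Appendix B gives the full proof.

## VI. The Number of Meters

Let $m^*=m^*(I,N,k)$ be the least size of an adequate system for a fully coupled network. By Theorem 1, this is the least number of meters that permits (E1)–(E3). Restricting the maps $M_i$ only removes suspects, so $m^*$ meters suffice for every network with $I$ agents and $N$ constraints.

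### A. A Lower Bound

**Theorem 2 (Lower Bound).** *In a fully coupled network, every adequate system of $m$ meters satisfies $m\ge N$ and*
$$L\,(m-N)^k\ \ge\ N\,m^{k-1},\qquad L=(I-1)\min\Big\{1,\frac{kN}{I-k}\Big\}.\tag{3}$$
*For $k\ge2$, the same conclusions hold whenever some mechanism satisfying (E3) has at least one efficient $k$-equilibrium in every environment.*

*Proof sketch.* We find a subspace $Y$ of readings such that each additional random agent, in expectation, shrinks the codimension of the part that a coalition can forge by a factor of $1-N/m$ or better. If (3) fails, some reading in $Y$ has so many suspects that balanced fines cannot deter them all. Appendix C gives the full proof.

**Remark 1.** For $k\ge2$, the last assertion extends to readings that are arbitrary differentiable functions of the influences, provided that the taxes are locally Lipschitz in the reading. Appendix C covers this case too.

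### B. Polynomial Meters

Unstructured meters cannot approach (3). Take the $N$ total loads together with at most $(k-1)N$ further meters with generic weights. Then $V_S=\mathbb R^m$ for every set $S$ of size $k$. Since $w(S)$ averages to zero over these sets whenever $w(\mathcal I)=0$, no fine vector exists.

We instead fix $d\ge1$ and use variables $\xi=(\xi_1,\dots,\xi_{d-1})$ and $\eta$. Let $P$ be the space of real polynomials in $(\xi,\eta)$ of degree at most $k$. Let $P_0\subset P$ consist of those that do not involve $\eta$. Their dimensions are
$$m_d=\binom{d+k}{k},\qquad N_d=\binom{d+k-1}{k},\qquad\text{with}\quad m_d-N_d=\frac kd\,N_d.$$

Label a block of $N_d$ constraints by the monomials of $P_0$. An influence vector $h_i$ on this block is then a linear functional on $P_0$. Give agent $i$ an affine function $b_i(\xi)$. For each monomial $f$ of $P$, install a meter that reads
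$$y(f)=\sum_i\big\langle h_i,\ f(\xi,b_i(\xi))\big\rangle.\tag{4}$$
The monomials of $P_0$ give the total loads. Extend $y$ linearly to $P$. A coalition $S$ of size $k$ then cannot change the value of $y$ on the polynomial $\prod_{i\in S}(\eta-b_i)$.

**Example 2.** Let $k=d=2$ and $b_i=\alpha_i+\beta_i\xi$. Three constraints, labelled $0,1,2$, receive three meters besides their totals:
$$\sum_i(\alpha_ih_{i,0}+\beta_ih_{i,1}),\qquad\sum_i(\alpha_ih_{i,1}+\beta_ih_{i,2}),\qquad\sum_i(\alpha_i^2h_{i,0}+2\alpha_i\beta_ih_{i,1}+\beta_i^2h_{i,2}).$$

**Theorem 3 (Construction).** *If $I\ge k^2m_d$, then the meters (4) are adequate for $N_d$ constraints for almost every choice of $b_1,\dots,b_I$. Moreover, for every $N$,*
$$m^*\le N+\Big\lceil\frac N{N_d}\Big\rceil\frac{kN_d}{d}.\tag{5}$$

*Proof sketch.* The polynomials attached to any $m_d$ disjoint coalitions of size $k$ form a basis of $P$. A nonzero shift therefore has fewer than $m_d$ disjoint suspects, and Lemma 1 applies. Appendix D gives the full proof.

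### C. Two Exact Counts

Call a meter system *separated* if each meter depends on the influences on only one constraint.

**Proposition 2.** *Consider a fully coupled network with $I>2k$.*

1. *For $k=1$, we have $m^*=N+\lceil N/(I-1)\rceil$.*
2. *The least size of an adequate separated system lies between $(k+1)N$ and $2kN$. It equals $(k+1)N$ if $I>k^2$.*

The proof is in Appendix E.

### D. The Scaling Law

**Theorem 4 (Number of Meters).** *Let $I>2k$ and $K=\min\{N,I\}$. Then*
$$\frac12\cdot\frac N{K^{1/k}}\ \le\ m^*-N\ \le\ 36k\cdot\frac N{K^{1/k}}.$$
*If $K\ge12^k$, the factor $36k$ can be replaced by $36$. For all parameters with $I>2k$, we also have*
$$\Phi\le m^*\le\big(1+14\ln(k+1)\big)\Phi,\qquad\Phi=\max\Big\{N,\frac{kN}{\ln(1+2k^2K)}\Big\}.$$

The proof is in Appendix F.

It follows that, along any sequence of parameters, $m^*/N\to1$ if and only if $K^{1/k}\to\infty$. This is the condition $k=o(\log K)$.

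## VII. Application: A Shared Fog Platform

Consider $I=1000$ tenants, each of whom may use any of $N=210$ pooled resources. Individual monitoring takes $210{,}000$ measurements. Table II evaluates our bounds. The constructions for $k=2$ and $k=3$ use $d=20$ and $d=6$ in (5).

**Table II.** Meters for (E1)–(E3).

| Coalition size | Lower bound | Our construction | Best separated system |
|---|---|---|---|
| 1 | 211 | 211 | 420 |
| 2 | 221 | 231 | 630 |
| 3 | 237 | 322 | 840 |

Ten percent more meters than resources protect this platform against every colluding pair. The counts refer to the numbers reported to the designer. We do not model the cost of forming the weighted sums.

## VIII. Conclusions

For each fixed coalition size, we determined the order of the number of extra linear meters that exact budget balance requires in a fully coupled network. When $k$ is much larger than $\log\min\{N,I\}$, our bounds on $m^*$ may differ by a factor $O(\log k)$. The sharp constants for $k\ge2$ are also open.

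Mechanism 1 establishes existence only. It uses unbounded fines and a number game, and we do not analyze its learning dynamics or its mixed equilibria. The polynomial meters need exact weights and readings. Noisy meters and limited liability are natural next questions.

## Appendix: Proofs

### A. Proof of Proposition 1

*1) Test environments.* Put $x^o_{i,n}=c_n/|\mathcal I_n|$ for $n\in\mathcal N_i$. Let $\mathcal X_i\subset\mathbb R^{\mathcal N_i}$ be a closed ball centered at $x_i^o$ with $0$ in its interior. Let $\lambda$ be zero or a coordinate vector $e_n$. Define the environment $\mathcal E_\lambda$ by
$$h_i(x_i)=x_i,\qquad U_i(x_i)=\lambda\cdot x_i-\|x_i-x_i^o\|^2.$$
Slightly lowering the coordinates of $x^o$ that belong to inequality constraints gives a Slater point. Every feasible $x$ has $\lambda\cdot\sum_ix_i\le\lambda\cdot c$, so $x^o$ is the unique solution of (1).

Let $(\mu,x^o)$ be an efficient $k$-equilibrium with reading $y^o$, and put
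$$\Delta^v=\Pi(\mu,y^o+v)-\Pi(\mu,y^o).$$
Suppose that $|S|\le k$ and $v=\sum_{i\in S}M_i\delta_i$. For small $\varepsilon$ of either sign, $S$ can keep its messages and move to the actions $x_i^o+\varepsilon\delta_i$. Hence
$$\Delta^{\varepsilon v}(S)\ \ge\ \varepsilon\,\lambda\cdot\sum_{i\in S}\delta_i-\varepsilon^2\sum_{i\in S}\|\delta_i\|^2.\tag{6}$$

*2) Condition (A).* If (A) fails, there are vectors $\delta_i$ with $\sum_iM_i\delta_i=0$ and $\sum_i\delta_i\ne0$. After scaling, they are as small as we wish, and $\sum_i\delta_{i,n}>0$ for some $n$.

By (E1), $\mathcal E_0$ has an efficient $k$-equilibrium $(\mu,x^o)$. Define new data by
$$\mathcal X_i'=\mathcal X_i+\delta_i,\qquad h_i'(x_i)=x_i,\qquad U_i'(x_i)=-4\|x_i-x_i^o-\delta_i\|^2.$$
For small $\delta$ this is an environment.

Its outside utilities are no larger than those of $\mathcal E_0$. To see this, let $D_i$ be the distance from $x_i^o$ to the set $\{z\in\mathbb R^{\mathcal N_i}:z_n\trianglelefteq_n0\text{ for all }n\}$. The old outside utility is $-D_i^2$. If $D_i=0$, the claim holds because $U_i'\le0$. Otherwise we take $\|\delta_i\|\le D_i/2$, and the new outside utility is at most $-4(D_i/2)^2$.

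In the new environment, the profile $(\mu,x^o+\delta)$ gives the same reading and payoffs as the old equilibrium. Consider a deviation from it that keeps the network open. Subtracting $\delta$ from all actions gives a deviation by the same coalition in $\mathcal E_0$, with the same taxes and at least the same utilities. A deviation that closes the network also pays no more than it did in $\mathcal E_0$.

So $(\mu,x^o+\delta)$ is a $k$-equilibrium. It violates constraint $n$, which contradicts (E1).

*3) Condition (B).* Suppose that $a(v)_n\ne0$. Since $v$ and $-v$ have the same suspects, we may assume $a(v)_n>0$. In $\mathcal E_{e_n}$, inequality (6) gives $\Delta^{\varepsilon v}(S)\ge\varepsilon a(v)_n-O(\varepsilon^2)$ for each of the finitely many suspects. By (E3), $\Delta^{\varepsilon v}(\mathcal I)=0$. Thus $\Delta^{\varepsilon v}$ is a fine vector for small $\varepsilon>0$. ∎

### B. Proof of Theorem 1

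Necessity in both parts is Proposition 1. For sufficiency in part 1 we use Mechanism 1. Each of its rules satisfies (E3).

*1) Existence.* By compactness and Slater's condition [17, Thm. 28.2], problem (1) has a solution $x^o$ and a multiplier $\lambda$ with three properties:

- $\lambda_n\ge0$ for inequality constraints;
- $\lambda\cdot(\sum_ih_i(x_i^o)-c)=0$;
- $x_i^o$ maximizes $U_i-\lambda\cdot h_i$ on $\mathcal X_i$.

Let $\hat y$ be the reading at $x^o$, and take the equilibrium taxes of [1]:
$$t_i=\lambda\cdot h_i(x_i^o)-\sum_{n\in\mathcal N_i}\frac{\lambda_nc_n}{|\mathcal I_n|}.$$
Then $(\lambda,\hat y,t)$ is a contract. Let every agent send it and play $x_i^o$. An outside action $x_i$ has $\lambda\cdot h_i(x_i)\le0$, and every $\lambda_nc_n\ge0$. Therefore
$$U_i(x_i^o)-t_i\ge U_i^{\rm out}.\tag{7}$$

Let a set $S$ of at most $k$ agents deviate, with actions $x_i$. At least $I-k$ agents still send the contract, so Rule 4 does not apply. Under Rule 3, nobody gains, by (7). Under Rules 1 and 2 the contract is unchanged, $v\in V_S$, and
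$$a(v)=\sum_{i\in S}\big(h_i(x_i)-h_i(x_i^o)\big).$$
The utility of $S$ thus rises by at most $\lambda\cdot a(v)$.

Under Rule 1, the set $S$ is a suspect for $v$, so its tax rises by at least $\lambda\cdot a(v)$. Under Rule 2, the objectors are exactly $S$, so its tax rises by exactly that amount. The profile is therefore a $k$-equilibrium.

*2) Every equilibrium falls under Rule 1.* Consider a profile that does not. Suppose first that some contract has at least $I-k$ senders. It has at most $I-1$, and $I-k>k$. Let $k$ of its senders switch to numbers. This contract now has fewer than $I-k$ senders, and every other contract has at most $k<I-k$. If no contract had $I-k$ senders, let any one agent switch to a number.

In both cases Rule 4 applies. If the deviators all send $s$, their total tax tends to $-\infty$ as $s\to\infty$. So the profile is not a $k$-equilibrium.

*3) Efficiency.* Take a $k$-equilibrium with contract $(\lambda,\hat y,t)$ and actions $x$. Suppose that $a(v)\ne0$. Then some set $S$ of size $k$ pays at least $t(S)+1+|\lambda\cdot a(v)|$. By objecting with unchanged actions, it would pay only $t(S)+\lambda\cdot a(v)$. Hence $a(v)=0$. By (2), $x$ is feasible and $\lambda\cdot\sum_ih_i(x_i)=\lambda\cdot c$.

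Now let agent $i$ object together with $k-1$ others, and let her alone change her action, to $x_i'$. The coalition gains
$$U_i(x_i')-U_i(x_i)-\lambda\cdot\big(h_i(x_i')-h_i(x_i)\big),$$
which must be nonpositive. Summing over $i$ for any feasible $x'$ gives
$$\sum_iU_i(x_i')-\sum_iU_i(x_i)\le\lambda\cdot\Big(\sum_ih_i(x_i')-c\Big)\le0.$$
This proves (E1).

*4) Individual rationality.* In equilibrium, any agent can send a number, trigger Rule 3, and receive $U_i^{\rm out}$. This proves (E2).

*5) Part 2.* Replace every $w^v$ by the all-ones vector, which is Holmström's group penalty. Steps 1–4 did not use $w^v(\mathcal I)=0$, so they still apply. The total tax is nonnegative, and it is zero in equilibrium because $a(v)=0$. Finally, (A) makes $a$ surjective, so $m\ge N$, and the $N$ total loads satisfy (A). ∎

### C. Proof of Theorem 2

*1) Reduction to linear algebra.* We show that either hypothesis implies the following property.

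> (W) For every agent $i$ and nonzero $z\in\mathbb R^N$, there is a nonzero $u\in\mathbb R^I$ with $u(\mathcal I)=0$ and $u(S)\ge0$ for every suspect $S$ for $M_iz$.

For an adequate system, take a fine vector. It is nonzero because $\{i\}$ is a suspect.

Under the second hypothesis, put $v=M_iz$, choose $n$ with $z_n\ne0$, and take an efficient $k$-equilibrium of $\mathcal E_{e_n}$. For small $\varepsilon>0$, let
$$w^\pm=\Delta^{\pm\varepsilon v}/\varepsilon,\qquad u^\varepsilon=w^++w^-.$$
The entries of each of these vectors sum to zero. By (6), $u^\varepsilon(S)\ge-o(1)$ for every suspect $S$, as $\varepsilon\to0$.

Since $k\ge2$, we may also apply (6) to $S=\{i\}$ and to each $S=\{i,j\}$, with $\delta_i=z$ and $\delta_j=0$. This gives $w^\pm(S)\ge\pm z_n-o(1)$.

Suppose that $u^\varepsilon\to0$ along a sequence $\varepsilon\to0$. Then $w^+(S)\to z_n$ for all these sets. So $w_i^+\to z_n$ and $w_j^+\to0$ for $j\ne i$, which contradicts $w^+(\mathcal I)=0$. Hence $\|u^\varepsilon\|$ stays bounded away from zero, and any limit point of $u^\varepsilon/\|u^\varepsilon\|$ satisfies (W).

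For Remark 1, let $M_i$ be the derivative of the reading with respect to $h_i$ at $x^o$. The deviation behind (6) then produces the reading $y^o+\varepsilon v+o(\varepsilon)$. With Lipschitz taxes, (6) holds up to $o(\varepsilon)$, which is all that we used.

Property (W) forces each $M_i$ to be injective. Indeed, every singleton is a suspect for $v=0$, which would give $u=0$. So $\dim V_i=N\le m$. Put $\rho=1-N/m$.

*2) The densest subspace.* Among the nonzero subspaces $Y\subseteq\mathbb R^m$, choose one that maximizes
$$\sigma=\frac{\sum_i\dim(V_i\cap Y)}{I\,\dim Y}.$$
The ratio takes finitely many values, so the maximum exists. Comparison with $\mathbb R^m$ gives $\sigma\ge N/m$. Write $r=\dim Y$, $W_i=V_i\cap Y$ and $W_S=\sum_{i\in S}W_i$. All codimensions below are taken in $Y$.

Let $Z\subseteq Y$ be a subspace and let $j$ be a uniformly random agent. Then $\mathbb E\dim W_j=\sigma r$. By maximality, $\mathbb E\dim(W_j\cap Z)\le\sigma\dim Z$. Therefore
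$$\mathbb E\operatorname{codim}(Z+W_j)\le\operatorname{codim}Z-\sigma r+\sigma\dim Z\le\rho\operatorname{codim}Z.$$
After $s$ independent draws, the expected codimension is at most $\rho^s\operatorname{codim}Z$.

The set of agents drawn has at most $s$ members, and its distribution is invariant under permutations. Completing it at random gives a uniform set of size $s$ and can only lower the codimension. The same argument works within $\mathcal I\setminus\{i\}$ when $Z=W_i$, since draws of $i$ can be discarded. Moreover, $\operatorname{codim}W_i\le m-N$, because $Y/W_i$ embeds in $\mathbb R^m/V_i$.

Thus, for a uniform $k$-subset $S$ of $\mathcal I$,
$$\mathbb E\operatorname{codim}W_S\le r\rho^k.\tag{8}$$
For any fixed $i$ and a uniform $(k-1)$-subset $T$ of $\mathcal I\setminus\{i\}$,
$$\Pr[W_{T\cup\{i\}}\ne Y]\le(m-N)\rho^{k-1}=m\rho^k.\tag{9}$$

*3) The bound that depends on $N$.* Since $\sigma>0$, some $W_j$ contains a nonzero vector $v$. Take $u$ from (W) for this $v$. Let $i$ minimize $u_i$, and scale $u$ so that $u_i=-1$. The numbers $u_l+1$ for $l\ne i$ are nonnegative and sum to $I$.

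Draw $T$ as in (9). If $W_{T\cup\{i\}}=Y$, then $T\cup\{i\}$ is a suspect for $v$, and so $\sum_{l\in T}(u_l+1)\ge k$. This sum has mean $(k-1)I/(I-1)$. Markov's inequality and (9) give
$$1-m\rho^k\le\frac{(k-1)I}{k(I-1)},\qquad\text{that is,}\qquad\frac{kN(I-1)}{I-k}\,\rho^k\ge\frac Nm.\tag{10}$$

*4) The bound that depends on $I$.* Choose an agent $i$ uniformly, and place the other agents on a circle in uniformly random order. Let $S_1,\dots,S_{I-1}$ be the arcs of $k$ consecutive agents. Each arc is a uniform $k$-subset of $\mathcal I$. Put
$$Q=W_i\cap W_{S_1}\cap\dots\cap W_{S_{I-1}}.$$

We claim that $Q=\{0\}$ for every outcome. Otherwise take a nonzero $v\in Q$ and a vector $u$ from (W). Every arc is a suspect for $v$, and summing over the arcs gives $k\,u(\mathcal I\setminus\{i\})\ge0$. So $u_i\le0$. As $\{i\}$ is also a suspect, $u_i=0$.

It follows that $u_j\ge0$ for all $j\ne i$. For $k\ge2$ this holds because $\{i,j\}$ is a suspect, and for $k=1$ because $\{j\}$ is an arc. Then $u=0$, a contradiction.

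By the claim and (8),
$$0=\mathbb E\dim Q\ \ge\ \mathbb E\dim W_i-\sum_j\mathbb E\operatorname{codim}W_{S_j}\ \ge\ \sigma r-(I-1)r\rho^k.$$
Hence $(I-1)\rho^k\ge N/m$. Together with (10), this gives $L\rho^k\ge N/m$, which is (3). ∎

### D. Proof of Theorem 3

*1) One block.* Identify readings with linear functionals on $P$, and let $a$ be restriction to $P_0$. The substitution $\eta=b_i(\xi)$ fixes $P_0$, so (A) holds.

For $|S|=k$, put $f_S=\prod_{i\in S}(\eta-b_i)$. The substitution of any member of $S$ sends $f_S$ to zero. Hence
$$v(f_S)=0\quad\text{for all }v\in V_S.\tag{11}$$

Products of $k$ affine functions of $(\xi,\eta)$ span $P$, since they include all its monomials. Each such product is a limit of products whose factors all have a nonzero coefficient of $\eta$. Subspaces of $P$ are closed, so products of $k$ factors of the form $\eta-b(\xi)$ also span $P$. Some $m_d$ of them therefore form a basis.

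Fix $m_d$ pairwise disjoint sets of $k$ agents. The determinant of their polynomials $f_S$ is a polynomial in the coefficients of the $b_i$. It is not identically zero, because disjointness lets us choose the $b_i$ to realize the basis just found. There are finitely many such families of sets. So for almost every choice of the $b_i$, every such family gives a basis of $P$. Fix such a choice.

Let $v\ne0$, and suppose that it has $m_d$ pairwise disjoint suspects. Since $I\ge km_d$, we can enlarge them to disjoint suspects of size $k$. By (11), $v$ then vanishes on a basis, a contradiction.

Take a maximal family of pairwise disjoint suspects for $v$, and let $C$ be its union. Then $C$ meets every suspect, and $|C|\le k(m_d-1)<I/k$. By Lemma 1, every nonzero $v$ has a fine vector.

*2) Any number of constraints.* Split the constraints into $\lceil N/N_d\rceil$ blocks of size $N_d$, padding the last with dummy constraints of zero influence. Use (4) on each block. The totals of the dummy constraints are always zero and need no meters. This leaves the number of meters in (5), and (A) holds.

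If $a(v)\ne0$, then $v$ has a nonzero component in some block. Every suspect for $v$ is a suspect for that component. A fine vector for the component is therefore a fine vector for $v$. ∎

### E. Proof of Proposition 2

*1) Single agents.* For $k=1$, inequality (3) gives $(I-1)(m-N)\ge N$.

Conversely, let $p=\lceil N/(I-1)\rceil$. Split the constraints into possibly empty sets $G_1,\dots,G_{I-1}$ of size at most $p$. For $i<I$, let $B_iz\in\mathbb R^p$ list the coordinates of $z$ in $G_i$, padded with zeros. Put $B_I=0$ and $M_iz=(z,B_iz)$. Then (A) holds.

If every singleton is a suspect for $(z,\tau)$, then $B_iz=\tau=B_Iz=0$ for all $i$, so $z=0$. Hence, for $z\neq0$, some singleton $\{j\}$ is not a suspect. Lemma 1 applies with $C=\mathcal I\setminus\{j\}$.

*2) Separated systems, upper bound.* Let $q=\lfloor(I-1)/k\rfloor$, so that $qk<I\le(q+1)k$. Split the agents into $\lceil I/q\rceil$ groups of size at most $q$, and meter each group's load on each constraint. A nonzero $v$ is nonzero on a meter of some group, and that group meets every suspect. By Lemma 1 the system is adequate.

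We always have $\lceil I/q\rceil\le2k$. If $I>k^2$, then $q\ge k$, and so $\lceil I/q\rceil\le k+1$.

*3) Separated systems, lower bound.* Suppose that constraint $n$ has only $p\le k$ meters. By (A), the points $M_ie_n$ lie in an affine space of dimension $p-1$ on which $a(\cdot)_n=1$.

Tverberg's theorem [18] states that any family of at least $qp+1$ points in $\mathbb R^{p-1}$ can be split into $q+1$ parts whose convex hulls share a point. As $I\ge qk+1$, we obtain such parts and a common point $v$, with $a(v)_n=1$.

By Carathéodory's theorem, each part can be reduced to at most $p\le k$ agents whose convex hull still contains $v$. Since $I\le(q+1)k$, we can enlarge the reduced parts to a partition of $\mathcal I$ into sets of size at most $k$. All of them are suspects for $v$. A fine vector would then have $w(\mathcal I)>0$, which is impossible. So each constraint needs at least $k+1$ meters. ∎

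### F. Proof of Theorem 4

*1) Lower bounds.* Since $I>2k$, we have $L\le\min\{I,2kN\}\le2kK$. Using (3), $m^*\ge N$ and $2k\le2^k$, we get
$$m^*-N\ge NL^{-1/k}\ge\tfrac12NK^{-1/k}.$$

Next put $\theta=kN/m^*$. Inequality (3) implies $Le^{-\theta}\ge\theta/k$. Hence $e^\theta-1\le\theta e^\theta\le2k^2K$, which gives $m^*\ge\Phi$.

*2) Upper bounds on $m^*-N$.* If $k^2m_d\le K$, then Theorem 3 applies and $N_d\le N$. In that case (5) gives
$$m^*-N\le2kN/d.\tag{12}$$

Let $\Lambda=K^{1/k}$. If $\Lambda\ge12$, take $s=\lfloor\Lambda/6\rfloor\ge2$ and $d=k(s-1)$. Since $(6/e)^k\ge k^2$ for every integer $k\ge1$,
$$m_d=\binom{ks}k\le(es)^k\le(e/6)^kK\le K/k^2.$$
Also $s-1\ge(s+1)/3>\Lambda/18$. So (12) gives $m^*-N\le36N/\Lambda$.

If $\Lambda<12$, Proposition 2 gives $m^*-N\le2kN\le24kN/\Lambda$.

*3) Comparison with $\Phi$.* Let $d$ be the largest positive integer with $(k+1)^{d+2}\le K$, and let $d=0$ if there is none. Then $1+2k^2K\le(k+1)^3K\le(k+1)^{d+6}$, so
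$$kN\le(d+6)\ln(k+1)\,\Phi.$$

If $d=0$, then $m^*\le2kN\le12\ln(k+1)\,\Phi$. If $d\ge1$, then $m_d\le(k+1)^d$, so (12) applies and
$$m^*\le N+\frac{2kN}d\le\big(1+14\ln(k+1)\big)\Phi.\qquad∎$$
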